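# How Much Randomness Does Greed Need? Exact Restart Counts for First-Order Dependency Parsing

Claude

*Autonomous unpublished manuscript*

## Abstract

Randomized hill-climbing is an effective decoder for dependency parsing, and its success has been attributed to a small number of local optima. We ask for the probability that one run returns a given tree. For first-order non-projective scores and uniform initialization, we determine it: a) the probability is an exact hook length formula, computable in polynomial time; b) a sentence with $n$ words and $N$ local optima needs at most $\min(n,N)!$ restarts in expectation, and $N!$ is attained for every $N\le n$; c) independent uniform arc scores yield, with high probability, at least $1.29^n$ local optima but need only $n^{(3/8+o(1))\ln n}$ restarts, whose logarithm obeys a central limit theorem. The number of local optima can therefore be misleading in both directions.

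## 1 Introduction

Zhang et al. (2014) parse a sentence by drawing a random tree, revising heads greedily from the bottom up, and keeping the best result of many runs. To explain why this works, they study the local optima of first-order scores. They prove a tight bound of $2^{n-1}$, give a counting algorithm, and observe small counts on treebanks. From the small counts they infer that few restarts are needed.

The number of restarts, however, depends on the probability that a run ends at the best tree. In this paper, we compute that probability for first-order scores. A word accepts a head other than its favorite only when all better heads are already among its descendants. A certain set of words, which we call its *hook*, must therefore be processed no later than the word itself. With uniform initialization, and random ordering of words of equal depth, the expected number of restarts is exactly the product of the hook sizes.

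The formula separates the number of restarts from the number of local optima. The median English sentence in the experiments of Zhang et al. has 21 local optima. We give scores with 21 local optima that need $21!\approx 5\times10^{19}$ restarts, and prove that this is the worst possible. In the other direction, independent uniform scores have exponentially many local optima but need only quasi-polynomially many restarts.

A better predictor is the number $d$ of words whose head in the best tree differs from their independently predicted head. For first-order scores, the expected number of restarts lies between $2^d$ and $n^d$. For higher-order scores we obtain only a one-sided bound, under an additional condition.

## 2 Related Work

**Greedy Inference in Parsing** McDonald and Pereira (2006) use head changes to improve a projective parse. Zhang et al. (2014) introduce the algorithm studied here. They also point to the locality of head decisions as a reason for its success, and our bound in terms of $d$ makes that explanation quantitative. The general role of basin sizes in restart methods is well known (Garnier and Kallel, 2002). We know of no earlier computation of them for this parser.

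**Serial Dictatorship** The closest combinatorial work is that of Caragiannis and Rathi (2022), in which nodes take turns choosing their best arc that closes no cycle. They show that the possible outcomes are the Pareto-optimal arborescences, and that these can be recognized in polynomial time. We identify the parser with a rooted version of this process and count the orders that give each outcome. The count uses the hook formula for forests (Knuth, 1973). In voting and assignment, computing the probabilities of random serial dictatorship is #P-hard (Aziz et al., 2013).

**Random Arborescences** Central limit theorems are known for the weight of the optimal random arborescence (Hansen, 1997; Bagchi et al., 2026). Ray and Sen (2024) introduce the loop-contracting random walk, and Bagchi and Ray (2026) use the growth of its contracted sets to find the local limit of the optimal tree. We use the same walk to study the roughly $\ln n$ exceptional arcs, which these limit laws do not detect. One term in our answer is the classical Erdős–Turán law for the cycles of a random mapping (Harris, 1973; Arratia and Tavaré, 1992).

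## 3 Method

### 3.1 Preliminaries

The words are $1,\dots,n$ and the root is $0$. A tree $y$ gives each word $m$ a head $y(m)$, so that following heads always leads to the root. Trees may be non-projective, and the root may have several children. A first-order score has the form
$$S(y)=\sum_m s(y(m),m).$$
We assume that no word gives two heads the same score and that the best tree $y^*$ is unique. A tree is a *local optimum* if no single head change gives a better tree. There are $N$ local optima.

A *run* of the parser starts from a uniformly random tree and lists the words by decreasing depth. Each word in turn takes the best head that leaves a tree. Such passes are repeated until nothing changes. Zhang et al. do not specify the order of words of equal depth. We take it to be uniformly random, and discuss other rules in Section 4.1.

Let $p(y)$ be the probability that a run returns $y$. Then $R=1/p(y^*)$ is the expected number of runs, or restarts, needed to find the best tree.

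We write $f(m)$ for the highest-scoring head of $m$. A word is *displaced* in $y$ if $y(m)\ne f(m)$, and $d$ is the number of words displaced in $y^*$.

### 3.2 Algorithm

Fix a local optimum $y$. A *rival* of $m$ is a head $h$ with $s(h,m)>s(y(m),m)$. Local optimality says exactly that every rival of $m$ is a descendant of $m$. Let $P(m)$ be the set of words on the paths from the rivals of $m$ up to $m$, including the rivals and excluding $m$. The *hook* of $m$ is
$$H(m)=\{m\}\cup\bigcup_{u\in P(m)}H(u).$$
Thus $|H(m)|>1$ exactly when $m$ is displaced. Figure 1 computes all hooks in $O(n^3)$ time.

> **Input:** arc scores $s$, local optimum $y$
> **Output:** the probability $p(y)$
>
> 1. **for** each word $m$, from the leaves of $y$ upward **do**
> 2. &emsp;$P\leftarrow$ the words on the paths from the rivals of $m$ to $m$, excluding $m$;
> 3. &emsp;$H(m)\leftarrow\{m\}\cup\bigcup_{u\in P}H(u)$;
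> 4. **return** $\prod_m 1/|H(m)|$;

Figure 1: Computing the probability that one run returns $y$.

Two properties follow by induction from the leaves.

- **(H1)** $H(m)$ consists of $m$ and some of its descendants, and it contains the path from each of them to $m$.
- **(H2)** If $u\in H(m)$, then $H(u)\subseteq H(m)$.

In particular, $H(m)$ contains the rivals of all its members, and the heads of all its members other than $m$.

## 4 Analysis

### 4.1 First-Order Parsing

**One Pass Suffices** The initial tree matters only through the order that it induces.

**Lemma 1** *For any scoring function, the first pass visits the words in uniformly random order. At the turn of $m$, a head $h\neq m$ is unavailable exactly when arcs chosen earlier in the pass lead from $h$ to $m$. For first-order scores, the first pass ends at a local optimum.*

*Proof.* The distribution of the order is invariant under relabeling the words, so it is uniform. The unavailable heads are the current descendants of $m$. If $u$ comes after $m$, so do all words on its initial path to the root. That path is therefore intact and avoids $m$. Hence every current path to $m$ uses only arcs chosen earlier in the pass.

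These arcs do not change during the rest of the pass. With first-order scores, every head that $m$ prefers to its choice thus remains a descendant of $m$. ∎

**Basins of Attraction** We can now give the output distribution.

**Theorem 1** *For first-order scores, every local optimum $y$ satisfies*
$$p(y)=\prod_{m=1}^n\frac1{|H(m)|}.$$

*Proof.* Suppose that all words before $m$ have chosen their heads in $y$. Then $y(m)$ is available, since $y$ has no cycle. It is chosen exactly when all rivals of $m$ are unavailable. By Lemma 1, this means that all of $P(m)$ precedes $m$. So the run returns $y$ if and only if every word comes last in its own hook.

Write $u\preceq m$ for $u\in H(m)$. By (H1) and (H2), this is a partial order. If $u\preceq m$ and $u\preceq m'$, then $m$ and $m'$ both lie on the path from $u$ to the root. By (H1), the lower one is in the hook of the higher one. The order is therefore a forest, in which the subtree of $m$ is $H(m)$.

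A uniform permutation puts every node of a forest after its descendants with probability equal to the reciprocal of the product of the subtree sizes (Knuth, 1973, §5.1.4, Exercise 20). ∎

Since only displaced words contribute to the product,
$$2^d\le R\le n^d .$$
The theorem also clarifies what $N$ measures. If $Y$ is the output of a run, then $N=\mathbb E[1/p(Y)]$. The count describes how hard it is to find a *returned* tree again, and the best tree can be much harder to find.

**Worst Case Analysis** The gap can be factorial, and no larger.

**Theorem 2** *For first-order scores: (a) $R\le\min(n,N)!$; (b) for every $1\le k\le n$, there are scores with $N=k$ and $R=k!$.*

Part (a) is proved in Appendix A. For part (b), set
$$s(m-1,m)=3\quad(2\le m\le k),\qquad s(m+1,m)=2\quad(1\le m<k).$$
Let $s(0,m)$ be $-2k$ for $m<k$, $2$ for $m=k$, and $0$ for $m>k$. Give all other arcs distinct scores below $-2k$.

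For $1\le j\le k$, let $y_j$ attach $j$ and all words beyond $k$ to the root. Every other word attaches to its neighbor in the direction of $j$. All rivals are descendants, so $y_j$ is a local optimum.

In $y_j$ we have $H(m)=\{1,\dots,m\}$ for $m<j$ and $H(j)=\{1,\dots,\min(j+1,k)\}$. The other hooks are singletons. Theorem 1 gives
$$p(y_j)=\frac1{j!}-\frac1{(j+1)!}\quad(j<k),\qquad p(y_k)=\frac1{k!}.$$
These probabilities sum to one, so there are no other local optima. The best is $y_k$, since $S(y_k)=2k$ and $S(y_j)\le k-3$ for $j<k$. This proves (b). Table 1 shows the case $k=5$.

| Local optimum | $y_1$ | $y_2$ | $y_3$ | $y_4$ | $y_5=y^*$ |
|---|---|---|---|---|---|
| Score | 2 | 1 | 0 | −1 | 10 |
| Probability | 1/2 | 1/3 | 1/8 | 1/30 | 1/120 |

Table 1: Five local optima can require 120 restarts.

**Average Case Analysis** For random scores the comparison is reversed. "With high probability" (w.h.p.) refers to $n\to\infty$.

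**Theorem 3** *Let the arc scores be independent draws from a fixed continuous distribution.*

*(a) W.h.p., $N\ge1.29^n$.*

*(b) Suppose also that the support has a finite upper endpoint, and that on an interval ending there the distribution has a Lipschitz density bounded away from zero. For example, the scores may be uniform on $[0,1]$. Then $d/\ln n\to1$ in probability, and*
$$\frac{\ln R-\frac38\ln^2n}{\sqrt{\frac16\ln^3n}}\ \longrightarrow\ \mathcal N(0,1)\quad\text{in distribution}.$$

The proofs are in Appendices B and C. The constant $3/8$ has two sources. About $\frac12\ln n$ displaced words break cycles of $f$, and they contribute $\frac18\ln^2n$ to $\ln R$. Another $\frac12\ln n$ lie on no cycle. Each of these has a hook of size $n^{1/2+o(1)}$, and together they contribute $\frac14\ln^2n$.

**Other Initializations** Consider any rule that chooses the initial tree and orders words of equal depth without looking at the scores. Let $p'$ be its probability of returning $y^*$. The outcome still depends only on the order, so the average of $p'$ over all relabelings of the words is $1/R$.

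Some relabeling of the example above therefore has $p'\le1/k!$. For the scores of Theorem 3, $\mathbb E[p'R]=1$, so $1/p'\ge R/\ln n$ w.h.p. No such rule improves the constant $3/8$.

Sampling the initial tree in proportion to $e^{S(y)}$ does not remove the factorial worst case either. Multiplying the scores by a small positive constant preserves all greedy choices and makes this distribution arbitrarily close to uniform.

### 4.2 Higher-Order Parsing

Let $S$ be any function on trees, and fix a tree $y$. Call $h\ne y(m)$ a rival of $m$ if some tree $z$ with $z(m)=y(m)$ becomes a tree of at least equal score when $m$ switches to $h$. For first-order scores this is the earlier definition.

**Theorem 4** *Suppose that every rival of every word is a descendant of that word in $y$, and define the hooks from these rivals. Then $p(y)\ge\prod_m1/|H(m)|$.*

*Proof.* As in Theorem 1, the product is the probability that every word comes last in its hook. On this event, Lemma 1 and induction show that each word $m$ finds $y(m)$ available and all its rivals unavailable. The first pass thus ends at $y$. All rivals are then descendants, so the next pass changes nothing. ∎

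For example, suppose that changing the head of $m$ alters the higher-order terms by at most $\gamma_m$. Then every rival $h$ of $m$ satisfies $s(h,m)\ge s(y(m),m)-\gamma_m$. The hypothesis is restrictive: it excludes a word whose choice between $y(m)$ and a non-descendant depends on the other arcs.

## 5 Conclusions

For first-order scores, the output distribution of uniformly initialized greedy parsing is a hook length formula. It gives the tight worst case in terms of the number of local optima, and a limit law for uniform random scores. It also lets one compute the expected number of restarts for a sentence directly from its best tree. We have not measured hooks on treebanks. Limit laws for unbounded scores, such as Gaussian ones, and exact results for higher-order models remain open.

## Appendix

### A Proof of Theorem 2(a)

Let $y=y^*$, and let $\pi$ be an order that produces $y$. Take a word $u$ that lies in the hook of another word. Move $u$ to the end of $\pi$, and let $y_u$ be the resulting local optimum. The new order violates a hook condition, so $y_u\ne y$. Below, hooks and rivals refer to $y$.

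- *Every word $w\ne u$ chooses $y(w)$ or a rival.* By induction along the new order, it suffices to show that $y(w)$ is available. Follow the chosen arcs from $y(w)$. While they agree with $y$, the path visits only proper ancestors of $w$. If it reaches a word $v$ that has chosen a rival, it stays in $H(v)$ from then on, by (H1) and (H2). Since $v$ precedes $w$ in $\pi$, we have $w\notin H(v)$. So the path never reaches $w$.

- *The word $u$ gets a worse head than in $y$.* Let $v$ be the first word in $\pi$ at which $y_u$ and $y$ differ. In the run with order $\pi$, the head $y_u(v)$ was available and was rejected. It is therefore worse than $y(v)$, and the previous step forces $v=u$.

Thus $u$ is the only word that is worse off in $y_u$, and the trees $y_u$ are distinct.

The maximal hooks partition the words. Let their sizes be $a_1,a_2,\dots$, and put $a=1+\sum_i(a_i-1)$. We have exhibited $a$ local optima, so $a\le\min(n,N)$. Each maximal hook has at least one valid internal order, so $R\le\prod_i a_i!$. Repeated use of $b!\,c!\le(b+c-1)!$ for $b,c\ge1$ gives $R\le a!$. ∎

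### B Proof of Theorem 3(a)

Write $L=\ln n$. We follow a random branch of the counting recursion of Zhang et al. (2014), in the manner of Knuth (1975).

**The Recursion** Maintain a partition of the words into blocks, initially singletons, each with a representative word. A block points to its representative's best head outside the block. A step merges a cycle of blocks, selected by a fixed rule, and keeps one of their representatives.

Different complete sequences of choices give different local optima. To see this, contract the first cycle $C$ to one word. It scores heads as its representative $i$ does, and other words score it by their maximum over $C$. A local optimum of this smaller instance lifts as follows: $i$ takes the head of $C$, the rest of $C$ follows $f$, and each word attached to $C$ takes its best head in $C$. All rivals are again descendants. Since $i$ is the only displaced word of $C$, different choices give different trees, and induction proves the claim.

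**A Random Branch** Reveal $f$. Let $Z$ consist of the root and the words that reach it under $f$. Exploring backward from the root shows that $|Z|$ converges in law to the size of a critical Poisson branching process, which is finite almost surely. So $|Z|\le L$ w.h.p.

The number of words outside the image of $f$ has mean $(1/e+o(1))n$. It changes by at most one when one value of $f$ changes, so it is $(1/e+o(1))n$ w.h.p. Fix $f$ with these two properties.

We keep all blocks outside $Z$ pointing outside $Z$, so that they always contain a cycle. Merge a cycle into a block $A$, and stop if fewer than $n/L$ words lie outside $A$. Otherwise take two representatives on the cycle and reveal their best heads outside $A$.

- If neither head is in $Z$, choose between the two representatives by a fair coin.
- If exactly one is in $Z$, choose the other representative.
- If both are in $Z$, abort.

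All heads revealed earlier for these two representatives lie in $A$. By symmetry, the new heads are independent and uniform outside $A$, so each lies in $Z$ with probability at most $L^2/n$. There are at most $n$ steps. We therefore abort with probability at most $L^4/n$, and the expected number of forced choices is at most $2L^2$.

A word outside the image of $f$ is merged only when a non-singleton block points to it. Each step creates one such block, so stopping takes at least $(1/e-o(1))n$ steps. Hence w.h.p. at least $J=\lfloor0.3678\,n\rfloor$ coins are tossed.

For fixed scores, different outcomes of the first $J$ coins extend to different local optima. Thus
$$\Pr(\text{at least }J\text{ coins}\mid\text{scores})\le N2^{-J}.$$
The left side exceeds $1/2$ w.h.p., and then $N\ge2^{J-1}\ge1.29^n$ for large $n$. ∎

### C Proof of Theorem 3(b)

Put
$$L=\ln n,\qquad \omega=e^{L^{1/3}},\qquad \ell=\sqrt n/\omega,\qquad \eta=\sum_{k=1}^n\frac1k.$$
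The quantity $\omega$ grows faster than every power of $L$. We write $O_P$ for bounds in probability. Until the last step, the *costs* $-s(h,m)$ are independent exponentials of mean one.

**Step 1: Cycles of $f$.** The values $f(m)$ are independent, each uniform on $n$ heads. For $k\ge2$, let $c_k$ count the cycles of length $k$. Write $(x)_r$ for the falling factorial. Counting disjoint cycles gives, with $M=\sum_k kr_k$,
$$\mathbb E\prod_k(c_k)_{r_k}=\frac{(n)_M}{n^M}\prod_kk^{-r_k},\qquad 1-\frac{M^2}n\le\frac{(n)_M}{n^M}\le e^{-M(M-1)/2n}.\tag{1}$$
It follows that:

- the number $K$ of cycles has mean $L/2+O(1)$ and variance $O(L)$;
- the number of cycles longer than $\ell$ has mean $O(L^{1/3})$;
- the number of *cyclic* words, those on cycles, has mean $O(\sqrt n)$.

The *orbit* of $w$ is the set of words among $w,f(w),f(f(w)),\dots$. For an integer $k$, it has more than $k$ words with probability at most $e^{-k^2/2n}$. So w.h.p. all orbits have at most $\sqrt nL$ words.

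Let $X=\sum_{2\le k\le\ell}c_k\ln k$. We recall the proof of the classical law
$$\frac{X-L^2/8}{\sqrt{L^3/24}}\to\mathcal N(0,1).\tag{2}$$
Define $X'$ in the same way from independent Poisson variables of means $1/k$. Its $j$th cumulant is $\sum_{2\le k\le\ell}(\ln k)^j/k\sim(L/2)^{j+1}/(j+1)$, and its mean is $L^2/8+O(L^{4/3})$. So its normalized moments converge to the Gaussian ones.

For fixed $r$, expanding $X^r$ in falling factorials and using (1) gives $\mathbb EX^r-\mathbb E(X')^r=O(L^{2r}/\omega^2)$. This is smaller than every negative power of $L$, and (2) follows.

**Step 2: The best tree.** We use the algorithm of Chu and Liu (1965) and Edmonds (1967) in the following form.

Start with singleton blocks. To *query* a block $A$, find the pair $(m_A,h_A)$ of least current cost with modifier $m_A\in A$ and head $h_A\notin A$. This pair is the *arc* of $A$. Subtract its current cost $\delta_A$ from all pairs with modifier in $A$ and head outside. When the arcs of some blocks form a cycle, merge these *children* into a new *parent* block. Continue until every block has been queried and no cycle remains. The resulting blocks and arcs do not depend on the order of the queries (Ray and Sen, 2024, Section 3).

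Now assign *exits* from the top down. The exit of a maximal block is its own arc. Within a parent, the child containing the modifier of the parent's exit inherits that exit, and we call this child *opened*. Every other child uses its own arc. The exits of the singletons form $y^*$.

Every non-singleton block is closed under $f$, and the blocks whose children are all singletons are the cycles of $f$. A word $w$ is displaced exactly when $\{w\}$ is opened. In particular, each cycle has one displaced word. We write $d=K+D$, where $D$ counts the non-cyclic displaced words.

When $A$ is queried, the arcs of all blocks inside it have their heads in $A$. By memorylessness, the current costs of the pairs leaving $A$ are independent unit exponentials. Given the past, $m_A$ is therefore uniform in $A$, $h_A$ is uniform outside $A$, and $|A|(n+1-|A|)\delta_A$ is a unit exponential. These three are independent.

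Let $\mathcal F$ record all blocks and their heads $h_A$. It determines $f$. The modifiers $m_A$ do not influence which blocks form, so they remain independent and uniform given $\mathcal F$. By induction from the top, the exit modifiers of the blocks not yet expanded are independent and uniform, given the earlier openings.

Hence, given $\mathcal F$, *the parents choose their opened children independently, with probabilities proportional to size*. A block $A$ is opened with conditional probability
$$q(A)=|A|/|\mathrm{parent}(A)|,$$
where $q(A)=0$ if $A$ has no parent. We write $q(w)$ for $q(\{w\})$.

**Step 3: Walks.** A *walk* from $A$ first queries $A$. If the head found is an unvisited word, it queries that word next. If the head is a visited word, it merges the resulting cycle and queries the new block. It stops on hitting the root. The current visited blocks always form a path.

Suppose that the walk has left $A$, has visited $j<n$ words including those of $A$, and has hit neither $A$ nor the root. The words of $A$, the root, and the unvisited words all lie outside the current block. They are therefore hit in uniformly random order, up to the first hit of $A$ or the root. If the root comes first, $A$ has no parent. Otherwise its parent consists of all words visited so far. Each parent size thus has probability at most $|A|/(n-j)$, and
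$$\mathbb E[q(A)\mid\text{the walk so far}]\le\frac{|A|^2\eta}{n-j}.\tag{3}$$

For $A=\{w\}$, the first query avoids the root with probability $(n-1)/n$. The same argument then gives, for $2\le t\le n$,
$$\Pr(|\mathrm{parent}(\{w\})|=t)=\frac{n-1}n\cdot\frac1n\cdot\frac{n+1-t}{n-1}=\frac{n+1-t}{n^2}.\tag{4}$$
Summing $\mathbb Eq(w)$ over the words yields the exact mean
$$\mathbb Ed=(1+1/n)\eta-2.\tag{5}$$

We draw two consequences from (3).

- *W.h.p. no cycle of length at most $\ell$ is opened.* Condition on a given cycle of length $k$, start a walk from it, and apply (3) after the first query. Since $\mathbb Ec_k\le1/k$, the expected number of opened short cycles is at most $\sum_{k\le\ell}k\eta/(n-\ell-1)=o(1)$.

- *W.h.p. every non-cyclic displaced word has an orbit larger than $\ell$.* Suppose that $w$ is non-cyclic, has a parent, and has an orbit of size at most $\ell$. The walk from $w$ then closes its first cycle within $\ell$ queries, at a word other than $w$. This has probability at most $\ell^2/n$. By (3),
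$$\mathbb E\sum_{\substack{w\text{ non-cyclic}\\ |\mathrm{orbit}(w)|\le\ell}}q(w)\le\frac{\ell^2\eta}{n-\ell}=o(1).\tag{6}$$

**Step 4: The conditional mean of $D$.** Let $\mu=\mathbb E[D\mid\mathcal F]$, the sum of $q(w)$ over non-cyclic words. By (5) and Step 1, $\mathbb E\mu=L/2+O(1)$. We show that $\mu$ is concentrated.

Let $w_1,w_2,\dots$ be the words in the order first visited by the walk from word 1. By symmetry between the root and the unvisited words, their number is uniform on $\{1,\dots,n\}$. It is at least $2n/L$ with probability $1-O(1/L)$.

Take $\sqrt nL\le t\le n/L$. From the visit to $w_t$ until $\{w_t\}$ is merged, each query hits one of $w_1,\dots,w_{t-1}$ with probability at least $(t-1)/n$. Such a hit merges $\{w_t\}$. The probability of making $\lceil3t/L\rceil$ queries without merging it is therefore at most
$$e^{-3t(t-1)/(nL)}\le n^{-2}.$$
Each query visits at most one new word. So with probability $1-O(1/L)$, all these $t$ satisfy $q(w_t)\ge1/(t(1+4/L))$.

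By Markov's inequality, there are at most $\sqrt nL$ cyclic words with probability $1-O(1/L)$. Removing them lowers the sum of $1/t$ over our range by at most one. Hence, for large $n$,
$$\mu\ge\mu_0:=L/2-3\ln L\quad\text{with probability }1-O(1/L).$$
Since $\mu\ge0$, we get $\mathbb E|\mu-\mu_0|=\mathbb E\mu-\mu_0+2\,\mathbb E(\mu_0-\mu)_+=O(\ln L)$. Thus
$$\mu=L/2+O_P(\ln L).\tag{7}$$

**Step 5: Fluctuations of $D$.** Consider the blocks $A$ that are neither singletons nor cycles of $f$. Let $\alpha_A$ be the number of singleton children of $A$, divided by $|A|$. Given $\mathcal F$, the variable $D$ is a sum of independent Bernoulli variables with means $\alpha_A$. Its conditional variance is $\mu-\sum_A\alpha_A^2$.

Such a block has between $1$ and $K$ non-singleton children, because each contains a cycle of $f$. Around the cycle of children, each stretch of consecutive singletons lies in one orbit. W.h.p. $K\le L^2$, so every such block has at most $\sqrt nL^3$ singleton children. Consequently
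$$\sum_A\alpha_A^2\le\frac\mu L+\sum_{|A|\le\sqrt nL^4}\alpha_A.$$

The last sum adds $q(w)$ over the non-cyclic words whose parents have size at most $\sqrt nL^4$. A parent contains the orbit of the word. By (6) and (4), the mean of this sum is at most
$$o(1)+\sum_{\ell<t\le\sqrt nL^4}\frac1t=O(L^{1/3}).$$
The conditional variance is therefore $L/2+O_P(L^{1/3})$. By (7) and the Berry–Esseen theorem, the conditional law of
$$\frac{D-L/2}{\sqrt{L/2}}\tag{8}$$
given $\mathcal F$ converges in probability to $\mathcal N(0,1)$. Together with Step 1, this also gives $d/L\to1$.

**Step 6: Hook sizes.** We need three facts about the hooks of $y^*$.

- *If a cycle $C$ is not opened, its displaced word $m$ has $H(m)=C$.* Here $m$ takes its best head outside $C$, so its rivals lie in $C$ and include $f(m)$. The other words of $C$ follow $f$ and have singleton hooks.

- *The hook of a displaced word $m$ contains its orbit.* For $u\in H(m)$, either $f(u)$ is a rival of $u$, or $f(u)=y^*(u)$ and $u\ne m$. In both cases $f(u)\in H(m)$.

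- *W.h.p. all hooks have size at most $\sqrt n\,\omega$.* There are fewer than $2n$ blocks, so w.h.p. all of them satisfy $|A|(n+1-|A|)\delta_A\le2L$. The blocks containing a word $u$ have distinct sizes. Hence, for every $u$,
$$\sum_{A\ni u}\delta_A\le\sum_{k=1}^n\frac{2L}{k(n+1-k)}<\varepsilon:=\frac{5L^2}n.\tag{9}$$
The original cost of the arc of $u$ in $y^*$ is a partial sum of the left side, so it is below $\varepsilon$. By a binomial tail bound, w.h.p. no word has more than $L^3$ heads of cost below $\varepsilon$.

  Let $U$ be the union of the orbits of the displaced words, their heads, and their rivals. It contains the rivals and non-root heads of all its members, so it contains every non-singleton hook. W.h.p. $d\le L^2$, and then $|U|\le L^2(L^3+1)\sqrt nL\le\sqrt n\,\omega$ for large $n$.

Combine these facts with Step 3. W.h.p. the cycles of length at most $\ell$ contribute exactly $X$ to $\ln R$, and each non-cyclic displaced word contributes $L/2+O(L^{1/3})$. The longer cycles contribute at most $L$ each. Theorem 1 now gives
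$$\ln R=X+\frac L2D+O_P(L^{4/3}).$$
Since $X$ is determined by $\mathcal F$, the limits in (2) and (8) are independent. The centering is $L^2/8+L^2/4=3L^2/8$, and the variance is $L^3/24+L^3/8=L^3/6$. This proves the theorem for exponential costs.

**Step 7: Other distributions.** After shifting and rescaling the scores, the costs are nonnegative and have density $1+O(x)$ near $x=0$. Truncate each cost $c$ to $\min(c,\varepsilon)$, and compare it with a truncated exponential.

The densities on $[0,\varepsilon)$ are near one and differ by $O(\varepsilon)$. The atoms at $\varepsilon$ are near one and differ by $O(\varepsilon^2)$. The squared Hellinger distance is thus $O(\varepsilon^3)$ for one arc, and $O(n^2\varepsilon^3)=o(1)$ for all arcs together. We can therefore couple the two instances so that their truncated costs agree w.h.p.

When (9) holds, changing costs within $[\varepsilon,\infty)$ changes the result of no query. It also changes no rival in $y^*$, since all arcs of $y^*$ cost less than $\varepsilon$. So w.h.p. the two instances have the same $y^*$, $d$ and $R$. ∎
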